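\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bx}{\bar x}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\def\lsc{lower semicontinuous}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Two Terms Suffice in the Borwein--Preiss Variational Principle under the Point of Continuity Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The perturbation in the Borwein--Preiss variational principle is an infinite series. We prove that two terms are enough, with the same estimates, for every translation invariant gauge with bounded sublevel sets on a Banach space with the point of continuity property. Our main result, Theorem~\ref{main}, is proved for a larger class of complete metric groups. The two-term minimum can always be made strong if and only if the Banach space has the Radon--Nikod\'ym property. We also show that the finite-weight part of Theorem~3 in Kruger, Plubtieng, Seangwattana, \emph{J. Math. Anal. Appl.} 435, 1183--1193 (2016) fails in every infinite dimensional Banach space, and that under our assumptions it holds with three or more weights. As an application, we answer a question of Kadets, L\'opez, Mart\'in and Werner on norm-attaining functionals.
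\end{abstract}

\begin{keyword}
Borwein--Preiss variational principle \sep gauge-type function \sep point of continuity property \sep Radon--Nikod\'ym property \sep infimal convolution
\end{keyword}
\maketitle

\section{Introduction}

A \lsc\ function which is bounded below on a complete metric space need not have a minimizer, but a small perturbation can create one. In the \emph{Ekeland variational principle} \cite{Eke74}, the perturbation is a single multiple of the distance. The \emph{Borwein--Preiss variational principle} \cite{BorPre87} allows powers of a norm, which can be smooth, but it uses an infinite series of them with different centres.

Li and Shi \cite{LiShi00} carried the latter principle over to metric spaces and ``gauge-type'' functions; see also \cite[Theorem~2.5.2]{BorZhu05}. Kruger, Plubtieng and Seangwattana \cite[Theorem~3]{KPS} refined their result. With all weights positive, the refinement reads as follows. (Gauges are recalled in Definition~\ref{gauge}.)

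\begin{thm}[Borwein--Preiss variational principle]\label{BP}
Let $\rho$ be a continuous gauge on a complete metric space $X$, and let $f:X\to\R\cup\{+\infty\}$ be proper and \lsc. Let $\epsilon$, $\de_i$ $(i\ge0)$ and $\epsilon_i$ $(i\ge1)$ be positive, $\epsilon_i\downarrow0$, and
\begin{equation}\label{00}
f(x_0)\le\inf_Xf+\epsilon.
\end{equation}
Then there is a sequence $\{x_i\}_{i=1}^\infty$ with a limit $\bx$ such that $\rho(\bx,x_0)\le\epsilon/\de_0$, $\rho(\bx,x_i)\le\epsilon_i$ for $i\ge1$, and $f+\sum_{i=0}^\infty\de_i\rho(\cdot,x_i)$ has a strict minimum at $\bx$, with value at most $f(x_0)$.
\end{thm}

Loewen and Wang \cite{LoeWan01} obtained strong minima in Banach spaces, and Boonyam, Chaipunya and Kumam \cite[Theorem~3.1]{BCK} dispensed with the metric. The perturbations in these results still have infinitely many centres. Theorem~3 of \cite{KPS} also has a part with finitely many weights $\de_0,\ldots,\de_{N-1}$. It implies (see \cite[Corollary~5]{KPS}) that $\bx$ minimizes
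\begin{equation}\label{fin}
f+\sum_{i=0}^{N-2}\de_i\rho(\cdot,x_i)+\de_{N-1}\rho(\cdot,\bx).
\end{equation}
This part is not correct: for $N=1$, $X=\R$ and $\rho(x,y)=|x-y|^2$, it would give a critical point of $e^x$. So the question of when finitely many terms suffice has to be asked again.

Positive answers are known for special norms. In a Hilbert space, a convergent series of squared distances is, up to a constant, a multiple of a single one \cite{BorPre87}. In a reflexive space with a Kadec--Klee norm, one squared distance with a generic centre is enough. Fabian and Revalski \cite{FabRev09} showed that this counterpart of Lau's theorem on nearest points \cite{Lau78} characterizes such spaces. Under the \emph{Radon--Nikod\'ym property} (RNP), Stegall's principle \cite{Ste78} provides linear perturbations. Principles under the weaker \emph{point of continuity property} (PCP), with other classes of perturbations, go back to Ghoussoub and Maurey \cite{GhoMau86}; see the survey \cite{DevGho01}. Also close to our work are the results on nearest points of bounded sets in spaces with the RNP \cite{Ede76,BorFit89}, and the theorem of Borwein, Jim\'enez-Sevilla and Moreno \cite{BJM02} that spaces with the convex PCP have no antiproximinal norms.

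In this article we obtain the following.

1) In a Banach space with the PCP, the series in Theorem~\ref{BP} can be replaced by
\[
\de_0\rho(\cdot,x_0)+\de_1\rho(\cdot,x_1),
\]
for every translation invariant gauge with bounded sublevel sets (Theorem~\ref{main}). This covers all positive powers of all equivalent norms, and the gauge need not be convex or continuous. The weights are prescribed, the estimates are unchanged, and every minimizing sequence has a convergent subsequence. The result extends to some Banach spaces without the PCP and to some spaces which are not locally convex.

2) All further centres can be placed at $\bx$. The minimum is then strong, with an explicit growth estimate. In this setting, we thus strengthen Theorem~\ref{BP} and prove the finite-weight assertion of \cite{KPS} for $N\ge3$ (Corollary~\ref{all}). The bound $3$ is optimal.

3) Two terms give a strong minimum for all such gauges if and only if the Banach space has the RNP (Theorem~\ref{RNP}).

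4) Some assumptions on both the gauge and the space are needed. Every infinite dimensional Banach space has a continuous gauge for which no finite number of terms suffices (Proposition~\ref{bad}). If the space contains $c_0$, this happens for the square of an equivalent norm (Proposition~\ref{c0}). Moreover, in a nonreflexive space one term is never enough.
\medskip

The main result is proved in Section~\ref{S2}. Section~\ref{S3} gives its consequences and the counterexamples. Section~\ref{S4} treats nearest points and norm-attaining functionals.

Banach spaces are real, and $\N=\{1,2,\ldots\}$. A minimum at $\bx$ is \emph{strong} if every minimizing sequence converges to $\bx$. A Banach space has the PCP if each of its nonempty weakly closed bounded subsets has a point at which the relative weak and norm topologies agree. Reflexive spaces and separable dual spaces have the RNP, and the RNP implies the PCP. The predual of the James tree space has the PCP and fails the RNP \cite{BouRos80a}. Statement numbers in \cite{KPS,KLMW,KadWer04} refer to the arXiv versions.

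\section{Finite Borwein--Preiss Variational Principle}\label{S2}

We use the gauge-type functions of \cite{LiShi00,BorZhu05,KPS}, with continuity weakened to lower semicontinuity.

\begin{defn}\label{gauge}
A \emph{gauge} on a metric space $(X,d)$ is a function $\rho:X\times X\to[0,\infty]$, \lsc\ in the first variable, such that
\begin{enumerate}
\item[(i)] $\rho$ vanishes on the diagonal;
\item[(ii)] for each $r>0$ there is $\gamma>0$ such that $d(x,y)\le r$ whenever $\rho(x,y)\le\gamma$.
\end{enumerate}
A gauge on an abelian group is \emph{invariant} if $\rho(x,y)=\rho(x-y,0)$ for all $x,y$.
\end{defn}

The next definition records what we need from the PCP. Condition (F2) is fragmentability in the sense of Jayne and Rogers \cite{JayRog85}.

\begin{defn}\label{frag}
Let $X$ be an abelian group with a complete translation invariant metric $d$. We call $X$ a \emph{fragmented group} if it carries a group topology $\tau$, weaker than or equal to the metric topology, such that every nonempty $d$-bounded set $A$ satisfies:
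\begin{enumerate}
\item[(F1)] for each $\tau$-neighbourhood $U$ of $0$, finitely many translates of $U$ cover $A$;
\item[(F2)] for each $\theta>0$, there is a $\tau$-open set $W$ with $A\cap W\ne\emptyset$ and $\diam(A\cap W)<\theta$.
\end{enumerate}
\end{defn}

A Banach space with the PCP is a fragmented group, with $\tau$ the weak topology. Indeed, (F1) holds in every Banach space, and (F2) follows by taking a point of continuity of the weak closure of $A$. More examples are given in Remark~\ref{ex}. Topological terms refer to $d$ unless $\tau$ is mentioned.

\begin{thm}[Finite Borwein--Preiss variational principle]\label{main}
Let $\rho$ be a gauge on a complete metric space $X$, let $f:X\to\R\cup\{+\infty\}$ be proper and \lsc, and let $x_0\in X$ and $\epsilon>0$ satisfy \eqref{00}. Let $N\in\{2,3,\ldots\}\cup\{+\infty\}$, and let $\de_i$ $(0\le i<N)$ and $\epsilon_i$ $(1\le i<N)$ be positive. Assume that
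\begin{itemize}
\item if $N<+\infty$, then $X$ is a fragmented group and $\rho$ is invariant;
\item if $N=2$, then the set $\{x\mid\rho(x,x_0)\le\epsilon/\de_0\}$ is bounded.
\end{itemize}
Then there are points $\bx$ and $x_i$ $(1\le i<N)$ such that, with
\begin{equation}\label{F}
F:=f+\sum_{0\le i<N}\de_i\rho(\cdot,x_i),
\end{equation}
the following hold:
\begin{enumerate}
\item[(i)] $\rho(\bx,x_0)\le\epsilon/\de_0$;
\item[(ii)] $\rho(\bx,x_i)\le\epsilon_i$ for $1\le i<N$, and $x_i\to\bx$ if $N=+\infty$;
\item[(iii)] $F(\bx)\le f(x_0)$;
\item[(iv)] $\bx$ minimizes $F$ on $X$, and every minimizing sequence of $F$ has a convergent subsequence;
\item[(v)] the minimum is strong if $N=+\infty$ or if $X$ is a Banach space with the RNP.
\end{enumerate}
\end{thm}

The case $N=+\infty$ is essentially Theorem~\ref{BP}; the new case is $N<+\infty$. Its proof stops the Borwein--Preiss iteration by a suitable choice of the last centre. We take this centre to be a point of continuity of the sublevel sets of an infimal convolution. Two almost optimal decompositions of such a point must be close to each other, as one sees by exchanging their summands.

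\begin{lem}\label{key}
Let $X$ be a fragmented group, let $h,g:X\to\R\cup\{+\infty\}$ be \lsc\ and bounded below, and let $t\in\R$ be such that
\[
E:=\{(a,b)\in X\times X\mid h(a)+g(b)<t\}
\]
is nonempty and bounded. Put $\varphi(y):=\inf_{x\in X}(h(x)+g(x-y))$. Let $W$ be a $\tau$-open set which meets $\{\varphi<t\}$, for instance $W=X$. Then there is $y\in W$ with $\varphi(y)<t$ such that
\begin{enumerate}
\item[(a)] $h+g(\cdot-y)$ attains its infimum, and each of its minimizing sequences has a convergent subsequence;
\item[(b)] for each $\theta>0$, there is a $\tau$-open set $V\ni y$ with
\[
\diam\{z\in V\mid\varphi(z)\le\varphi(y)\}<\theta.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For $s\le t$, the set
\begin{equation}\label{L}
L(s):=\{\varphi<s\}=\{a-b\mid h(a)+g(b)<s\}
\end{equation}
is bounded.

\emph{Choice of $y$.} We construct $\tau$-open sets $W_k$ and numbers $t_k$ such that $A_k:=W_k\cap L(t_k)$ is nonempty. Start with $W_0:=W$ and $t_0:=t$. Given $W_k$ and $t_k$, pick $y_k\in A_k$ and $t_{k+1}\in(\varphi(y_k),t_k)$. Group topologies are regular, so $y_k$ has a $\tau$-open neighbourhood $V_k$ whose $\tau$-closure lies in $W_k$. Applying (F2) to the nonempty set $V_k\cap L(t_{k+1})$, we obtain a $\tau$-open set $W_{k+1}\subset V_k$ with
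\[
A_{k+1}\ne\emptyset,\qquad\diam A_{k+1}<1/(k+1).
\]
The sets $A_k$ decrease, so $\{y_k\}$ converges to a point $y$. It also converges in $\tau$, and $y_j\in V_k$ for $j\ge k$. Hence $y\in W_k$ for all $k$.

The function $\varphi$ need not be \lsc, so we work with
\[
\ell:=\sup_{r>0}\ \inf_{d(z,y)<r}\varphi(z).
\]
Clearly $-\infty<\ell\le\varphi(y)$. Since $\varphi(y_k)<t_k$ and $\{t_k\}$ is strictly decreasing,
\begin{equation}\label{slack}
\ell\le\lim_{j\to\infty}t_j<t_k\quad\mbox{for all }k.
\end{equation}

\emph{Compactness.} We claim that, if
\begin{equation}\label{seq}
a_n-b_n\to y\quad\mbox{and}\quad h(a_n)+g(b_n)\to\ell,
\end{equation}
then $\{a_n\}$ has a convergent subsequence. Suppose not. As $X$ is complete, we may pass to a subsequence and assume that $d(a_n,a_m)\ge\theta>0$ for $n\ne m$. As $h$ and $g$ are bounded below, we may also assume that $\{h(a_n)\}$ and $\{g(b_n)\}$ have finite limits. The sum of these limits is $\ell$.

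Fix $k>1/\theta$ and a $\tau$-neighbourhood $U$ of $0$ with $y+U+U-U\subset W_k$. By \eqref{slack} and \eqref{seq}, after discarding finitely many terms we have
\begin{equation}\label{mix}
a_m-b_m\in y+U\quad\mbox{and}\quad h(a_n)+g(b_m)<t_k\quad\mbox{for all }n,m.
\end{equation}
In particular $(a_n,b_n)\in E$, so $\{a_n\}$ is bounded. By (F1), there are $n\ne m$ with $a_n-a_m\in U-U$. Then the two points
\[
a_m-b_m\quad\mbox{and}\quad a_n-b_m=(a_m-b_m)+(a_n-a_m)
\]
lie in $W_k$. By \eqref{L} and \eqref{mix}, they also lie in $L(t_k)$. Their distance is $d(a_n,a_m)\ge\theta>\diam A_k$, a contradiction. The claim is proved.

\emph{Attainment.} Sequences satisfying \eqref{seq} exist by the definition of $\ell$. Along a subsequence, $a_n$ tends to some $\bx$, and then $b_n\to\bx-y$. Lower semicontinuity gives
\[
\varphi(y)\le h(\bx)+g(\bx-y)\le\ell\le\varphi(y).
\]
Thus the infimum is attained and $\varphi(y)=\ell<t$. Any minimizing sequence $\{a_n\}$ of $h+g(\cdot-y)$ satisfies \eqref{seq} with $b_n:=a_n-y$, which completes the proof of (a). Finally, \eqref{slack} gives $\{z\in W_k\mid\varphi(z)\le\varphi(y)\}\subset A_k$, and (b) follows.
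\end{proof}

For part (v) we use Stegall's principle \cite{Ste78} (see also \cite{DevGho01}) in the following form. \emph{Let $D$ be a closed ball in a Banach space $X$ with the RNP, and let $\psi:D\to\R\cup\{+\infty\}$ be proper, \lsc\ and bounded below. Then $\psi+x^*$ has a strong minimum on $D$ for all $x^*$ in a dense $G_\de$ subset of $X^*$.}

\begin{lem}\label{steg}
Let $X$ be a Banach space with the RNP, and let $h$, $g$ and $t$ be as in Lemma~\ref{key}. Then, for some $y\in X$, the function $h+g(\cdot-y)$ has a strong minimum with value less than $t$.
\end{lem}

\begin{proof}
Take a closed ball $D$ with $E\subset D\times D$, and a pair $(a,b)\in E$. By Stegall's principle and the Baire theorem, there are arbitrarily small $x^*\in X^*$ such that both $h+x^*$ and $g-x^*$ have strong minima on $D$, say at $\bar a$ and $\bar b$. If $x^*$ is small enough, then
\[
h(\bar a)+g(\bar b)\le h(a)+g(b)+2\|x^*\|\diam D<t.
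\]
Put $y:=\bar a-\bar b$. Whenever $h(x)+g(x-y)<t$, both $x$ and $x-y$ lie in $D$, and
\begin{multline*}
h(x)+g(x-y)-h(\bar a)-g(\bar b)\\
=\bigl[(h+x^*)(x)-(h+x^*)(\bar a)\bigr]+\bigl[(g-x^*)(x-y)-(g-x^*)(\bar b)\bigr].
\end{multline*}
Both brackets are nonnegative, and the first tends to $0$ only if $x\to\bar a$. Hence $h+g(\cdot-y)$ has a strong minimum at $\bar a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{00}, $f(x_0)$ is finite and $f$ is bounded below. Put
\[
h_0:=f+\de_0\rho(\cdot,x_0),\qquad m_0:=\inf_Xh_0,\qquad t_0:=f(x_0)=h_0(x_0).
\]
If $m_0=t_0$, take $\bx$ and all $x_i$ equal to $x_0$. Then $F(\bx)=f(x_0)$ and $F\ge F(\bx)+\de_1\rho(\cdot,\bx)$, and all the assertions follow. So assume that $m_0<t_0$.

We first set up the iteration of \cite{BorPre87,LiShi00,KPS}, leaving some freedom in the choice of the centres. For $1\le k<N$, fix $\gamma_k\in(0,\epsilon_k]$ such that $\rho(x,y)\le\gamma_k$ implies $d(x,y)\le1/k$. Suppose that $h_{k-1}$ and $t_{k-1}$ are defined and $m_{k-1}:=\inf_Xh_{k-1}<t_{k-1}$. Choose $t_k$ with
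\begin{equation}\label{tk}
m_{k-1}<t_k<\min\{t_{k-1},\,m_{k-1}+\de_k\gamma_k\},
\end{equation}
and then any $x_k\in X$ such that
\begin{equation}\label{xk}
h_k:=h_{k-1}+\de_k\rho(\cdot,x_k)\quad\mbox{satisfies}\quad\inf_Xh_k<t_k.
\end{equation}
For example, any point with $h_{k-1}(x_k)<t_k$ is admissible.

The sets $S_k:=\{h_k\le t_k\}$ are nonempty, closed and decreasing. By \eqref{00} and \eqref{tk},
\begin{gather}
\label{e0}
\rho(x,x_0)\le\epsilon/\de_0\quad(x\in S_0),\\
\label{ek}
\rho(x,x_k)\le\gamma_k\quad\mbox{and}\quad d(x,x_k)\le1/k\quad(x\in S_k,\ k\ge1).
\end{gather}
So (i) and (ii) hold for any point $\bx$ which belongs to all the sets $S_k$.

\underline{If $N=+\infty$}, then $\bigcap_kS_k$ consists of one point $\bx$, by completeness. We have $F(\bx)=\lim_jh_j(\bx)\le\lim_jt_j<t_k$ and $\{F\le t_k\}\subset S_k$ for every $k$. Since $\diam S_k\to0$, assertions (iii)--(v) follow.

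\underline{If $N<+\infty$}, put $n:=N-1$ and run the construction up to the choice of $t_n$. We apply Lemma~\ref{key} with
\[
h:=h_{n-1},\qquad g:=\de_n\rho(\cdot,0),\qquad t:=t_n,\qquad W:=X.
\]
The set $E$ contains a pair $(a,0)$, since $m_{n-1}<t_n$. If $(a,b)\in E$, then $a\in S_{n-1}$ and $\rho(b,0)\le\gamma_n$ by \eqref{tk}, so $d(b,0)\le1$. The set $S_{n-1}$ is bounded: by \eqref{e0} and our assumption if $n=1$, and by \eqref{ek} otherwise. Thus $E$ is bounded.

Let $x_n$ be the point $y$ given by Lemma~\ref{key}, or by Lemma~\ref{steg} if $X$ is a Banach space with the RNP. As $\rho$ is invariant, $F=h_n=h+g(\cdot-x_n)$, and \eqref{xk} holds for $k=n$. The lemmas provide a minimizer $\bx$ of $F$ satisfying (iv) and (v). Finally, $F(\bx)<t_n<t_0$. This gives (iii) and $\bx\in S_n$, and hence (i) and (ii).
\end{proof}

\section{Comments and Corollaries}\label{S3}

We begin with the range of spaces covered by Theorem~\ref{main}.

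\begin{rem}\label{ex}
1. Closed subgroups of fragmented groups are fragmented. For a Banach space, being a fragmented group does not depend on the choice of an equivalent norm.

2. Let $X$ be a closed subspace of $L_1$ over a probability space whose unit ball is precompact in measure. Then $X$ is fragmented, with $\tau$ the topology of convergence in measure. Only (F2) needs checking. The pointwise inequality
\[
\bigl||z|-|z-x|-|x|\bigr|\le2\min\{|x|,|z-x|\}
\]
shows that $\|z\|-\|z-x\|\to\|x\|$ as $z\to x$ in measure. Choose $x\in A$ with $\|x\|>\sup_{z\in A}\|z\|-\theta$. Then $\|z-x\|<2\theta$ for all $z\in A$ in some $\tau$-neighbourhood of $x$.

Such subspaces were constructed by Bourgain and Rosenthal \cite{BouRos80b}. The variant of Kadets and Werner \cite[Theorem~2.5]{KadWer04} has the Daugavet property, and therefore fails the PCP \cite{Shv00}.

3. For $0<q<1$, the same argument with $|\cdot|^q$ in place of $|\cdot|$ shows that $\ell_q$ is a fragmented group. Here $d(x,y)=\sum_j|x(j)-y(j)|^q$ and $\tau$ is the topology of coordinatewise convergence.
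\end{rem}

Weights which are not needed to create the minimum can be used to make it sharper.

\begin{cor}\label{all}
In Theorem~\ref{main}, let $3\le N\le+\infty$. Suppose that $X$ is a fragmented group, $\rho$ is invariant, and $\{x\mid\rho(x,x_0)\le\epsilon/\de_0\}$ is bounded. Then (i)--(iv) can be achieved with $x_i=\bx$ for all $i\ge2$ and with
\begin{equation}\label{growth}
F(x)\ge F(\bx)+\sum_{2\le i<N}\de_i\rho(x,\bx)\quad\mbox{for all }x\in X.
\end{equation}
In particular, the minimum is strong. For $N\ge4$, the boundedness assumption can be dropped if the range $i\ge2$ is replaced by $i\ge3$ in both places.
\end{cor}

\begin{proof}
Apply Theorem~\ref{main} to the first two weights (the first three, for the last assertion) and put the remaining centres at $\bx$. The added terms vanish at $\bx$, which gives \eqref{growth}.
\end{proof}

If the sequence $\{x_i\}$ is continued by the constant $\bx$, this gives all the conclusions of \cite[Theorem~3]{KPS} for these values of $N$. Indeed, the suprema which occur there vanish, and \eqref{growth} supplies the strict inequalities.

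We now specialize to powers of a norm; compare \cite[Corollary~9]{KPS}.

\begin{cor}\label{Ban}
Let $X$ be a Banach space with the PCP, and let $f:X\to\R\cup\{+\infty\}$ be proper and \lsc. Let $p,\la,\epsilon,\epsilon_1,\de_0,\de_1$ be positive and $f(x_0)\le\inf_Xf+\de_0\epsilon$. Then there are $\bx,x_1\in X$ such that $\|\bx-x_0\|\le\la$, $\|\bx-x_1\|\le\epsilon_1$, and
\[
F:=f+\frac{\epsilon}{\la^p}\bigl(\de_0\|\cdot-x_0\|^p+\de_1\|\cdot-x_1\|^p\bigr)
\]
has a minimum at $\bx$, with $F(\bx)\le f(x_0)$. The minimum can be made strong if $X$ has the RNP, or if $p>1$ and the norm is strictly convex.
\end{cor}

\begin{proof}
Put $\kappa_i:=\epsilon\de_i/\la^p$. Apply Theorem~\ref{main} with $N=2$, $\rho(x,y)=\|x-y\|^p$, weights $\kappa_0,\kappa_1$, and $\de_0\epsilon$ in place of $\epsilon$. This proves everything except the strictly convex case.

In that case, use the weights $\kappa_0$ and $2^{1-p}\kappa_1$ instead. Denote the resulting minimizer, second centre and perturbed function by $\bx$, $y$ and $G$. Put $x_1:=(\bx+y)/2$, so that $x-y=(x-x_1)+(\bx-x_1)$. Since $\|\cdot\|^p$ is strictly convex,
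\[
2^{1-p}\|x-y\|^p\le\|x-x_1\|^p+\|\bx-x_1\|^p,
\]
with equality exactly when $x=\bx$. Hence $G\le F+\kappa_1\|\bx-x_1\|^p$, with equality exactly at $\bx$. So $\bx$ is the only minimizer of $F$, and $F(\bx)\le f(x_0)$. Every minimizing sequence of $F$ also minimizes $G$. Each of its subsequences therefore has a convergent subsequence, whose limit must be $\bx$.
\end{proof}

If $f(x_0)<\inf_Xf+\epsilon$, one can take $\de_0+\de_1=1$, which is the normalization of \cite{BorPre87}. Next we show that the RNP is exactly what part (v) of Theorem~\ref{main} requires when $N=2$.

\begin{thm}\label{RNP}
For a Banach space $X$, the following are equivalent:
\begin{enumerate}
\item[(a)] $X$ has the RNP;
\item[(b)] for every invariant gauge with bounded sublevel sets and all $f$, $x_0$, $\epsilon$, $\epsilon_1$, $\de_0$, $\de_1$ as in Theorem~\ref{main}, its conclusions (i)--(iv) hold for $N=2$ with a strong minimum;
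\item[(c)] the same is true for the gauges $|x-y|^2$, where $|\cdot|$ ranges over the equivalent norms on $X$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem~\ref{main} gives (a) $\Rightarrow$ (b), and (b) $\Rightarrow$ (c) is trivial.

Suppose that $X$ fails the RNP. By a theorem of Hu \cite{Hu93}, there is an equivalent norm $|\cdot|$ whose closed unit ball $B$ has no strongly extreme point. Thus, for each $u\ne0$, there is a sequence $\{w_n\}$ with
\begin{equation}\label{se}
\inf_n|w_n|>0\quad\mbox{and}\quad\limsup_{n\to\infty}|u\pm w_n|\le|u|.
\end{equation}
Since $X$ is not reflexive, James' theorem gives $x^*\in X^*$ which does not attain its infimum on $B$. Define
\[
h(x):=\inf_{z\in B}\bigl(x^*(z)+|x-z|^2\bigr),\qquad f:=h-\tfrac12|\cdot|^2.
\]
The function $h$ is Lipschitz on bounded sets, and $h(x)\ge\inf_Bx^*+(|x|-1)^2$ for $|x|\ge1$. So $f$ is continuous and bounded below. If (c) holds, we can apply it with $x_0=0$, $\de_0=1/2$, $\de_1=1$ and a large $\epsilon$. We obtain $y$ such that $F=h+|\cdot-y|^2$ has a strong minimum at some $\bx$.

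We have $|x-z|^2+|x-y|^2\ge\frac12|z-y|^2$, with equality at $x=(z+y)/2$. Hence
\[
F(\bx)=\inf_{z\in B}\bigl(x^*(z)+\tfrac12|z-y|^2\bigr).
\]
If $\{z_n\}$ is a minimizing sequence for this infimum, then $\{(z_n+y)/2\}$ minimizes $F$. So $z_n\to\bar z:=2\bx-y$, and the infimum is attained at $\bar z\in B$.

If $\bar z=y$, comparison with $y+s(z-y)$ for $z\in B$ and $s\downarrow0$ shows that $y$ minimizes $x^*$ on $B$, which is impossible. Therefore $u:=\bx-y=\bar z-\bx$ is nonzero. With $w_n$ as in \eqref{se},
\begin{align*}
\limsup_{n\to\infty}F(\bx+w_n)&\le x^*(\bar z)+\limsup_{n\to\infty}\bigl(|u-w_n|^2+|u+w_n|^2\bigr)\\
&\le x^*(\bar z)+2|u|^2=F(\bx).
\end{align*}
So the minimum is not strong, a contradiction.
\end{proof}

\begin{rem}
Two terms cannot be reduced to one in any nonreflexive Banach space. Let $x^*$ be a functional which does not attain its norm, and let $p>1$ and $\de>0$. Then $e^{x^*}+\de\|\cdot-y\|^p$ has no minimizer, for any $y$. Indeed, a minimizer $\bx\ne y$ would minimize $x^*$ on the ball with centre $y$ and radius $\|\bx-y\|$, while at $y$ the derivative is nonzero.

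The same holds for the gauge $\rho(x,y)=\min\{\|x-y\|^p,1\}$, since a point with $\|\bx-y\|\ge1$ is then clearly not a minimizer. Taking $f=e^{x^*}-\de_0\rho(\cdot,x_0)$, we see that the boundedness assumption for $N=2$ cannot be omitted.
\end{rem}

The invariance of the gauge cannot be omitted either, even in a Hilbert space.

\begin{prop}\label{bad}
On every infinite dimensional Banach space $X$, there are a proper \lsc\ function $f:X\to[0,+\infty]$ with bounded domain $Z$ and a continuous gauge $\rho$ such that
\begin{enumerate}
\item[(a)] for no $\bx\in Z$ and $M\ge0$ is $\bx$ a local minimizer of $f+M\|\cdot-\bx\|^2$;
\item[(b)] no finite sum $f+\sum_i\de_i\rho(\cdot,x_i)$ with $\de_i\ge0$ and $x_i\in X$ attains its infimum.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{The set $Z$.} Take a normalized basic sequence $\{e_j\}$. Divide each segment $[e_j,e_{j+1}]$ into $2^{j+2}$ equal parts, and list the division points in order, without repetition, as $v_1,v_2,\ldots$ Then $\|v_k\|\le1$ and $\sum_k\|v_{k+1}-v_k\|^2\le1$. This sequence has no cluster point. Indeed, all the basis coordinates of a cluster point would vanish, whereas every $v_k$ has a coordinate at least $1/2$, so that $\inf_k\|v_k\|>0$. Consequently, the numbers $\sigma_k:=\inf_{j\ne k}\|v_j-v_k\|$ lie in $(0,1]$ and tend to $0$.

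For finite sequences $s$ of positive integers, define
\[
z_\emptyset:=0,\quad r_\emptyset:=1,\qquad z_{s,k}:=z_s+\tfrac12r_sv_k,\quad r_{s,k}:=\tfrac18r_s\sigma_k.
\]
Let $B_s$ be the closed ball with centre $z_s$ and radius $r_s$, and let $|s|$ be the length of $s$. Then $r_s\le8^{-|s|}$, $B_{s,k}\subset B_s$, and
\begin{equation}\label{sep}
\|z_{s,k}-z_{s,j}\|\ge2(r_{s,k}+r_{s,j})\quad(j\ne k).
\end{equation}
For fixed $s$, the centres $z_{s,k}$ have no cluster point and $r_{s,k}\to0$. By induction on $n$, the balls $B_s$ with $|s|=n$ form a disjoint, locally finite family. Hence $Z:=\bigcap_n\bigcup_{|s|=n}B_s$ is closed and bounded, and every infinite sequence of positive integers determines a point of $Z$. For $x\in Z$, let $x|n$ be the sequence $s$ of length $n$ with $x\in B_s$. The map $x\mapsto x|n$ is locally constant on $Z$.

\emph{The function $f$.} For $|s|=n-1$, put
\[
\theta_{s,k}:=\|z_{s,k+1}-z_{s,k}\|,\qquad c_{s,k}:=n\sum_{j\ge k}\theta_{s,j}^2\le nr_s^2.
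\]
Let $f(x):=\sum_{n\ge1}c_{x|n}$ on $Z$, and $f:=+\infty$ elsewhere. The series converges uniformly, so $f$ is continuous on $Z$ and \lsc\ on $X$.

Let $\bx\in Z$ and $n\in\N$. Write $\bx|n=(s,k)$ and $\theta:=\theta_{s,k}>0$. Since $c_{u,j}\to0$ as $j\to\infty$ for every $u$, there is $x\in Z\cap B_{s,k+1}$ with $\sum_{m>n}c_{x|m}\le\theta^2$. Then
\[
f(x)\le f(\bx)-(n-1)\theta^2,\qquad\|x-\bx\|\le2\theta\le2\cdot8^{1-n},
\]
where we used \eqref{sep}. Taking arbitrarily large $n>4M+1$ proves (a).

\emph{The gauge.} The map $x\mapsto z_{x|k}-x$ is continuous on $Z$ and has norm at most $2^{-k}$. By the Dugundji extension theorem, there is a continuous map $q_k:X\to X$ with $\|q_k(x)-x\|\le2^{-k}$ on $X$ and $q_k(x)=z_{x|k}$ on $Z$. Put $\chi(t):=\min\{\max\{t-2,0\},1\}$ and
\[
\rho(x,y):=\sum_{k=1}^\infty4^{-k}\chi\bigl(2^k\|q_k(x)-y\|\bigr).
\]
The $k$th term is $0$ if $\|x-y\|\le2^{-k}$, and is $4^{-k}$ if $\|x-y\|\ge2^{2-k}$. So $\rho$ is a continuous gauge and $\rho(x,y)\le\frac43\|x-y\|^2$. Near any point $x\ne y$, all but finitely many terms are constant. Hence $\rho(\cdot,y)$ is locally constant on $Z\setminus\{y\}$.

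Suppose that a sum as in (b) has a minimizer $\bx$, necessarily in $Z$. The terms with $x_i\ne\bx$ are constant on $Z$ near $\bx$. The other terms add up to at most $M\|\cdot-\bx\|^2$ for some $M$. This contradicts (a).
\end{proof}

\begin{rem}
1. By (b), the assertion of \cite{KPS} that \eqref{fin} is minimized at $\bx$ fails for every finite $N$, in every infinite dimensional Banach space. The gap is in the proof of \cite[Theorem~3(iv)]{KPS}. From $x\notin S_m$, the inequality defining $S_m$ can be reversed only if $x\in S_{m-1}$. This holds for at most one $m$, rather than for all large $m$. The same step occurs in the proof of \cite[Theorem~4.1]{BCK}, to which the example of $e^x$ also applies. Theorem~\ref{BP} is not affected.

2. For $N\le2$, that assertion fails even for $\rho(x,y)=\|x-y\|^2$. By (a), a counterexample is $f$ when $N=1$, and $f-\de_0\|\cdot-x_0\|^2$ with $x_0\in Z$ when $N=2$. Thus the range $N\ge3$ obtained from Corollary~\ref{all} cannot be enlarged.
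\end{rem}

Finally, invariance alone is not enough. The obstruction is the local flatness of the norm of $c_0$, which is familiar from the construction of antiproximinal sets in \cite{EdeTho72}.

\begin{prop}\label{c0}
Let a Banach space $X$ contain an isomorphic copy of $c_0$. Then there are an equivalent norm $|\cdot|$ and $x^*\in X^*$ with the following property. If $p>1$ and $f:=|\cdot|^p+x^*$, then no finite sum $F=f+\sum_i\de_i|\cdot-x_i|^p$ with $\de_i\ge0$ attains its infimum. For $X=c_0$, the usual norm has this property.
\end{prop}

\begin{proof}
Let $T$ be an isomorphism of a subspace $Y\subset X$ onto $c_0$, and let $e_n\in Y$ be the preimages of the unit vectors. Extend $T$ coordinatewise to a bounded operator $X\to\ell_\infty$. Put $x^*(x):=\sum_n2^{-n}(Tx)_n$ and
\[
|x|:=\max\Bigl\{\|Tx\|_\infty,\ 2\limsup_{n\to\infty}|(Tx)_n|,\ \dist(x,Y)\Bigr\}.
\]
If $|x|<1$, there is $y\in Y$ with $\|x-y\|<1$, and then $\|Ty\|_\infty\le1+\|T\|$. So the new unit ball is bounded, and $|\cdot|$ is an equivalent norm.

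Let $u\ne0$. For all large $n$ we have $|(Tu)_n|\le\frac34|u|$, and hence $|u-te_n|\le|u|$ for $0<t\le|u|/4$. Given $\bx\in X$, choose one $n$ which works for all the nonzero vectors among $\bx$ and $\bx-x_i$. Then
\[
F(\bx-te_n)\le F(\bx)-2^{-n}t+O(t^p)\quad\mbox{as }t\downarrow0,
\]
so $\bx$ is not a minimizer.
\end{proof}

For a Banach space with an unconditional basis, this gives a dichotomy. If the space does not contain $c_0$, it is isomorphic to a separable dual by James' theorem (see \cite[Sections~1.b and~1.c]{LinTza77}). Two terms then give a strong minimum for every equivalent norm. Otherwise, no finite number of terms suffices for some equivalent norm.

\section{Nearest Points and Norm-Attaining Functionals}\label{S4}

Lemma~\ref{key} does not require $g$ to be a gauge, and it also gives geometric information. The first consequence extends to the PCP the existence of nearest points known under the RNP \cite{Ede76,BorFit89}. In contrast to \cite{BJM02}, no convexity is assumed.

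\begin{cor}
Let $A$ be a nonempty closed bounded subset of an infinite dimensional Banach space with the PCP. For each $r>0$, some point at distance $r$ from $A$ has a nearest point in $A$. The points of $A$ which are nearest to some point outside $A$ are weakly dense in $A$.
\end{cor}

\begin{proof}
Let $B$ be the closed unit ball, $a\in A$, and $U$ a convex weakly open neighbourhood of $0$. Apply Lemma~\ref{key} to the indicator functions of $A$ and $rB$ (with values $0$ and $+\infty$), with $t=1$ and $W=a+U$. Then $\varphi$ is the indicator function of $A+rB$. We obtain $y\in a+U$ and $\bx\in A$ with $\|\bx-y\|\le r$.

Every weak neighbourhood of $y$ contains a line through $y$. By part (b) of the lemma, $y$ is therefore not an interior point of $A+rB$. Hence $\dist(y,A)=r=\|\bx-y\|$. If $r$ is so small that $rB\subset U$, then $\bx\in a+2U$, which proves the density.
\end{proof}

Bandyopadhyay and Godefroy \cite{BanGod06} observed that the norm-attaining functionals span $X^*$ if $X$ has the RNP. In the other direction, Kadets, L\'opez, Mart\'in and Werner \cite[Problem~5.4]{KLMW} asked whether every space with a weak$^*$ separable dual which fails the RNP can be renormed so that this span is \emph{weak$^*$ modest}. This means that it meets some separable weak$^*$ dense operator range only at $0$; in particular, the span would be a proper subspace.

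\begin{cor}
Let $X$ be a Banach space which is a fragmented group, for instance one with the PCP. Under every equivalent norm, each $x^*\in X^*$ is the sum of two norm-attaining functionals.
\end{cor}

\begin{proof}
Apply Lemma~\ref{key} with $g=\|\cdot\|^2$, $h=g-x^*$ and $t=1$. At a minimizer $\bx$ of $h+g(\cdot-y)$, the sum rule for continuous convex functions gives $x^*\in\partial g(\bx)+\partial g(\bx-y)$. Every subgradient of $\|\cdot\|^2$ attains its norm.
\end{proof}

The predual of the James tree space is separable, has the PCP and fails the RNP. It therefore answers that question in the negative.

Theorem~\ref{RNP} characterizes the Banach spaces in which two terms always produce a strong minimum. We do not have a similar characterization for mere attainment. Being a fragmented group is sufficient, and containing no copy of $c_0$ is necessary. We also do not know whether there is a Banach space in which finitely many terms always suffice for invariant gauges with bounded sublevel sets, but two terms do not.

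\end{document}
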